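\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact null-controllability of interconnected evolution systems on a prescribed set of times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two evolution equations in Hilbert spaces, connected in series by a scalar signal. The driven equation is parabolic and null-controllable, with a Riesz basis of eigenvectors and eigenvalues of order $n^\alpha$, $\alpha>1$. The driving equation is given by an arbitrary $C_0$-semigroup and has finite relative degree. We characterize the compact sets of times, beyond the minimal control time of the driven equation, on which its state can be made zero from all initial data. The criterion is exact for groups, and exact up to an arbitrarily small time shift for semigroups. For a heat equation driven by a string through a Weierstrass sensor of smoothness $s\in(0,1)$, with relative degree one, these are the sets of finite upper Minkowski content in dimension $4s-3$. For $s<3/4$ not even one instant is possible.
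\end{abstract}

\noindent\textbf{Keywords:} interconnected systems, null-controllability, exponential sums, Minkowski dimension.

\section{Introduction and problem statement}

A process is often steered through an intermediate device which has a motion of its own. The control must then compensate for that motion as well as steer the process.

Let $A_1,A_2$ generate $C_0$-semigroups $S_1,S_2$ in complex Hilbert spaces $X_1,X_2$, and let $b_1\in X_1$ and $b_2,c\in X_2$. Following Shklyar \cite{Sh}, we consider mild solutions of
\begin{align}
\dot x_1(t)&=A_1x_1(t)+b_1v(t),\qquad x_1(0)=x_1^0,\label{plant}\\
v(t)&=(x_2(t),c),\label{link}\\
\dot x_2(t)&=A_2x_2(t)+b_2u(t),\qquad x_2(0)=x_2^0,\label{act}
\end{align}
with a scalar control $u$. We call (\ref{plant}) the plant, (\ref{act}) the actuator and $c$ the sensor. The problem of \cite{Sh} is to achieve $x_1(t_1)=0$ from all $x_1^0,x_2^0$. The actuator is not stopped, so in general the plant leaves zero again. This suggests the question of the present paper:
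\begin{quote}
\emph{On which sets of times can the state of the plant be made zero?}
\end{quote}

We answer it under the assumptions of Section 2: the plant is null-controllable with sectorial eigenvalues of order $n^\alpha$, and the actuator has finite relative degree $r$. Put $\theta=1-1/\alpha$. A compact set $E$ lying beyond the minimal control time of the plant is possible exactly when the $r$-th difference quotients with step $\tau$ of the free outputs of the actuator stay bounded in $L_2(E+[0,\tau^\theta])$. If $S_2$ is not a group, each implication costs an arbitrarily small shift of $E$ (Theorem \ref{main}). As a consequence, a sensor of smoothness $s\le r$ permits all such sets of finite upper Minkowski content in dimension $1-2(r-s)/\theta$ (Theorem \ref{smooth}). For the heat--wave system of \cite{Sh} with $r=1$ this number is $4s-3$, and it is sharp (Theorems \ref{string} and \ref{onestate}).

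For a single instant, \cite{Sh} gives sufficient conditions of two kinds: smoothness of $c$ or, dually, smoothness of $b_2$. Our criterion is new in this case too. It shows that the dual condition does not suffice when $x_2^0\ne0$ (Remark \ref{dual}). Null-controllability of one component of a coupled system at one instant is also studied in \cite{ACD,Sh2}. For heat--wave cascades, Lhachemi, Prieur and Tr\'elat \cite{LPT} control the whole state in weighted spectral spaces, and Davron, Lissy and Marx \cite{DLM} control the actuator to zero and the plant approximately. These controllability results concern a single terminal time. The origins of our tools are indicated where they are used.

\section{Basic assumptions and definitions}

The following assumptions hold throughout.
\begin{enumerate}
\item $A_1$ has a Riesz basis of eigenvectors with simple eigenvalues $-\mu_n$, and $\re\mu_n\asymp|\mu_n|\asymp n^\alpha$ for large $n$, where $\alpha>1$.
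\item There is $t_0\ge0$ such that (\ref{plant}) is null-controllable by inputs $v\in L_2$ in every time greater than $t_0$. In particular, all coordinates of $b_1$ in the eigenbasis are nonzero.
\item For some integer $r\ge1$, the relative degree, the function $K(t)=(S_2(t)b_2,c)$ belongs to $W^{r,1}_{\rm loc}[0,\infty)$, and $K^{(k)}(0)=0$ for $0\le k<r-1$, while $K^{(r-1)}(0)\neq0$.
\end{enumerate}
The regularity in Assumption 3 holds if $b_2\in D(A_2^r)$ or $c\in D(A_2^{*r})$. The regular case of \cite{Sh} is $r=1$, and the singular case is $r\ge2$.

For $x\in X_2$ let $v_x(t)=(S_2(t)x,c)$ be the free output, so that $v=v_{x_2^0}+K*u$. The identity $(K*u)^{(r)}=K^{(r-1)}(0)u+K^{(r)}*u$ is a Volterra equation of the second kind. Hence $u\mapsto K*u$ is an isomorphism of $L_2(0,T)$ onto
\begin{equation}\label{range}
\{w\in H^r(0,T):\ w(0)=\dots=w^{(r-1)}(0)=0\}.
\end{equation}

We put
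\[
\theta=1-1/\alpha,\qquad \kappa=r/\theta>1,\qquad h(\xi)=|\xi|^{-\theta},
\]
so that $h(\xi)^\kappa=|\xi|^{-r}$ and $h(\xi)|\xi|=|\xi|^{1/\alpha}$. The letter $E$ denotes a nonempty compact subset of $(t_0,\infty)$, and
\[
T=\max E+1,\qquad d(t)=\operatorname{dist}(t,E),\qquad E_h=E+[0,h].
\]
Let $\cN(E,h)$ be the largest number of points of $E$ at mutual distances at least $h$. Choosing such points $t_i$ greedily from the left gives $E_h\subset\bigcup_i[t_i,t_i+2h]$. Therefore
\begin{equation}\label{cover}
h\,\cN(E,h)\le|E_h|\le2h\,\cN(E,h).
\end{equation}
The set $E$ has finite upper Minkowski content in dimension $\Delta$ if $\cN(E,h)=O(h^{-\Delta})$ as $h\to0$.

\begin{definition}
System (\ref{plant})--(\ref{act}) is \emph{null-controllable on $E$}, or has property $\mathrm N(E)$, if for all $x_1^0,x_2^0$ there is $u\in L_2(0,T)$ such that $x_1(t)=0$ for every $t\in E$.
\end{definition}

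The next two properties involve the plant only through the number $\alpha$.

\begin{definition}
Property $\mathrm W(E)$ holds if for every $x_2^0$ there are $u,g\in L_2(0,T)$ such that $v=d^\kappa g$ on $(0,T)$.
\end{definition}

\begin{definition}
Property $\mathrm Q(E)$ holds if there is $C$ such that, for all sufficiently small $\tau>0$ and all $x\in X_2$,
\begin{equation}\label{Q}
\int_{E+[0,\tau^\theta]}\bigl|\bigl((S_2(\tau)-I)^rS_2(t)x,\,c\bigr)\bigr|^2dt\le C\tau^{2r}\|x\|^2 .
\end{equation}
\end{definition}

Replacing $A_1,A_2$ by $A_1-\omega,A_2-\omega$ multiplies $x_1,x_2,u,v,K$ by $e^{-\omega t}$. This preserves the assumptions and the properties $\mathrm N(E)$ and $\mathrm W(E)$. For large $\omega\ge0$ both semigroups become exponentially stable, and $\re\mu_n\asymp|\mu_n|\asymp n^\alpha$ for all $n\ge1$. We call such a system \emph{normalized}.

We write $\D=-i\,d/dt$, and $m(\D)$ is the Fourier multiplier with symbol $m$. The constant $C$ may change from line to line.

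\section{Controllability of interconnected equations on a set of times}

In Sections 3.1--3.3 the system is normalized.

\subsection{A Bernstein inequality for exponential sums}

Bounds for non-dense families of exponentials go back to Schwartz \cite{Sc}; see \cite{BE} for explicit bounds with real exponents. We need a derivative bound with a precise dependence on the length of the interval. The proof uses two classical devices, infinite products of sines (cf.\ \cite{LK}) and Leont'ev's interpolating function \cite{Le}.

\begin{lemma}\label{bern}
Let $\Lambda$ consist of the numbers $\mu_n$ and finitely many other positive numbers. Let $\psi$ be a finite linear combination of the functions $e^{\lambda t}$, $\lambda\in\Lambda$. For $k\ge0$, $0<\ell\le1$ and every bounded measurable $I\subset\R$,
\begin{align}
\|\psi^{(k)}\|_{L_2(I)}&\le C_k\,\ell^{-k/\theta}\|\psi\|_{L_2(I+[-\ell,\ell])},\label{b1}\\
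\|\psi^{(k)}\|_{L_2(I)}&\le C_{k,\ell}\,\|\psi\|_{L_2(I+[0,\ell])}.\label{b2}
\end{align}
The constants do not depend on $\psi$ or $I$.
\end{lemma}

\begin{proof}
Choose $\beta$ with $\sup_\Lambda|\arg\lambda|<\beta<\pi/2$ and put $\gamma=\frac18\cos\beta$. Let $\Gamma$ be the union of the rays $\arg z=\pm\beta$, oriented upwards. Put $R=C_0\ell^{-1/\theta}$ with a large $C_0\ge1$, so that $R\ell\ge1$, and put $a_\lambda=2/\max(|\lambda|,R)$. At most $Ct^{1/\alpha}$ points of $\Lambda$ have modulus at most $t$. Hence
\[
a:=\frac1R+2\sum_\lambda a_\lambda\le CR^{-\theta}=CC_0^{-\theta}\ell,\qquad
\sum_{|\lambda|<R}\Bigl(1+\log\frac R{|\lambda|}\Bigr)\le CR^{1/\alpha}\le CR\ell .
\]
With $\mathfrak s(z)=z^{-1}\sinh z$ define
\[
F(z)=e^{\ell z/2}\,\mathfrak s(z/R)\prod_{\lambda\in\Lambda}\Bigl(1-\frac{z^2}{\lambda^2}\Bigr)\mathfrak s(a_\lambda z)^2 .
\]
The function $e^{-\ell z/2}F$ has exponential type at most $a$, and $a\le\ell/2$ for large $C_0$. Since $|\mathfrak s(iy)|^2\le(1+y^2/4)^{-1}$, the factor with index $\lambda$ has modulus at most $\max(1,R/|\lambda|)^2$ on the imaginary axis. By the Paley--Wiener and Plancherel theorems,
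\[
F(z)=\int_0^\ell q(t)e^{zt}dt,\qquad \|q\|_{L_1}\le e^{CR\ell}.
\]
On $\Gamma$ we have $|\mathfrak s(z)|\ge e^{-C|z|}$ and $|1\pm z/\lambda|\ge\exp(-C\min(1,|z/\lambda|))$. Thus, after fixing a sufficiently large $C_0$,
\[
|F(z)|\ge\exp\bigl(-CR\ell+(\tfrac12\ell\cos\beta-Ca)|z|\bigr)\ge\exp(-CR\ell+2\gamma\ell|z|),\qquad z\in\Gamma .
\]

Put
\[
\Omega(z)=\int_0^\ell q(t)\int_t^\ell\psi(\sigma)e^{z(t-\sigma)}d\sigma\,dt .
\]
If $\psi=e^{\lambda t}$, then $F(\lambda)=0$ gives $\Omega(z)=F(z)e^{(\lambda-z)\ell}/(\lambda-z)$. By the residue theorem and linearity,
\[
\psi(\zeta)=\frac1{2\pi i}\int_\Gamma e^{z\zeta}\,\frac{\Omega(z)}{F(z)}\,dz,\qquad|\zeta|\le\gamma\ell .
\]
On $\Gamma$ we have $|\Omega|\le\ell\|q\|_{L_1}\max_{[0,\ell]}|\psi|$. It follows that
\begin{equation}\label{disc}
|\psi(\zeta)|\le e^{CR\ell}\max_{[0,\ell]}|\psi|,\qquad|\zeta|\le\gamma\ell .
\end{equation}
In the upper and lower halves of this disc, the harmonic measure of the semicircle at $\zeta$ is at most $C|\zeta|/\ell$. The two-constants theorem therefore gives $|\psi(\zeta)|\le e^{CR|\zeta|}\max_{[-\ell,\ell]}|\psi|$. Cauchy's estimate on $|\zeta|=\gamma/R$ yields
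\[
|\psi^{(k)}(0)|\le C_kR^k\max_{[-\ell,\ell]}|\psi| .
\]
By the Hahn--Banach theorem, there is a measure $\nu$ on $[-\ell,\ell]$ of total variation at most $C_kR^k$ with $\psi^{(k)}(0)=\int\psi\,d\nu$ for all our $\psi$. These functions form a translation invariant space, so $\psi^{(k)}(t)=\int\psi(t+\sigma)\,d\nu(\sigma)$. Minkowski's inequality gives (\ref{b1}). The same argument, starting from (\ref{disc}) and Cauchy's estimate, gives (\ref{b2}).
\end{proof}

\subsection{Outputs which are small near $E$}

\begin{lemma}\label{WN}
$\mathrm W(E)$ implies $\mathrm N(E)$.
\end{lemma}

\begin{proof}
Fix $x_1^0,x_2^0$, and let $v$ be the output given by $\mathrm W(E)$. Let $v^\circ$ steer the plant from $x_1^0$ to zero in a time less than $\min E$, and extend it by zero. Then $v-v^\circ=d^\kappa g$ with $g\in L_2(0,T)$. It suffices to find $w$ in the space (\ref{range}) such that
\begin{equation}\label{mom}
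\int_0^T(d^\kappa g+w)\,\varphi\,d\sigma=0
\end{equation}
for all $\varphi$ in the linear span of the functions $e^{\mu_n\sigma}\mathbf 1_{(0,t)}(\sigma)$, $n\ge1$, $t\in E$. Indeed, some control then produces the output $v+w=v^\circ+(d^\kappa g+w)$, and this output makes $x_1$ vanish on $E$.

Take distinct positive numbers $\nu_1,\dots,\nu_r$ different from all $\mu_n$. Put $P(z)=\prod_l(z+\nu_l)$, and let $G$ be the causal fundamental solution of $P(d/dt)$. Associate with $\varphi$ the function
\[
\psi(\sigma)=\int_\sigma^TG(t-\sigma)\varphi(t)\,dt,\qquad\text{so that}\quad P(-d/d\sigma)\psi=\varphi .
\]
On each component $J$ of $(0,\max E)\setminus E$, the function $\psi$ is a finite combination of the exponentials $e^{\mu_n\sigma}$ and $e^{\nu_l\sigma}$. Inequality (\ref{b1}) remains true for $\ell\le T$ with a larger constant. Apply it for $k\le r$ to the sets
\[
I=\{t\in J:\ 2\ell\le\operatorname{dist}(t,\partial J)<4\ell\},\qquad \ell=2^{-i}T,\quad i\geq 1 .
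\]
The sets $I+[-\ell,\ell]$ lie in $J$ and overlap at most three times. Hence
\[
\|\operatorname{dist}(\cdot,\partial J)^\kappa\varphi\|_{L_2(J)}\le C\|\psi\|_{L_2(J)},
\]
with $C$ independent of $J$. On $J$ we have $d=\operatorname{dist}(\cdot,\partial J)$, except on the left half of the first component $(0,\min E)$. There we use (\ref{b2}) instead. Since $d=0$ on $E$ and $\varphi=0$ beyond $\max E$, summation gives $\|d^\kappa\varphi\|_{L_2(0,T)}\le C\|\psi\|_{L_2(0,T)}$.

Thus $\psi\mapsto-\int_0^T d^\kappa g\varphi$ is a linear functional bounded in the $L_2$ norm. It equals $\int_0^T f\psi$ for some $f\in L_2(0,T)$. The function $w=G*f$ belongs to (\ref{range}) and satisfies $\int_0^T w\varphi=\int_0^T f\psi$. This proves (\ref{mom}).
\end{proof}

\subsection{Test families}

For $f\in L_2(\R;X_2)$ put
\[
Yf(t)=\int_{-\infty}^t\bigl(S_2(t-\sigma)f(\sigma),c\bigr)\,d\sigma .
\]
The operator $Y$ is bounded into $L_2(\R)$ and commutes with bounded scalar Fourier multipliers. If $f=0$ for $t>0$, then $Yf=v_x$ for $t\ge0$, where $x=\int_{-\infty}^0S_2(-\sigma)f(\sigma)d\sigma$ and $\|x\|\le C\|f\|$.

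\begin{definition}
A \emph{test family} consists of functions $p_\xi$, given for all real $\xi$ with $|\xi|$ large, which are holomorphic and uniformly bounded in the strips $|\im\eta|<1/h(\xi)$ and satisfy $|p_\xi(\xi)|\ge1$. Property $\mathrm T(E)$ holds if for some test family and some $C$,
\begin{equation}\label{T}
\|p_\xi(\D)Yf\|_{L_2(E_{h(\xi)})}\le C|\xi|^{-r}\|f\|\qquad\text{whenever }f=0\text{ for }t>0 .
\end{equation}
\end{definition}

We first build a test family from the exponentials of the plant. It consists of products of reproducing kernels of model spaces. Testing on such kernels is familiar from the theory of Carleson measures for these spaces \cite{Co}.

\begin{lemma}\label{kern}
There is a test family with the following properties, where $h=h(\xi)$.
\begin{enumerate}
\item[(a)] $p_\xi(\D)$ is convolution with a function $k_\xi$ which vanishes for $t<0$. For $t>0$ this function is a finite combination of the $e^{-\mu_nt}$, and $|k_\xi(t)|\le Ch^{-1}e^{-t/h}$.
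\item[(b)] $|p_\xi(\eta)|\le C|\xi|^{-r}$ for real $\eta$ with $|\eta-\xi|\ge|\xi|/2$.
\item[(c)] If the points $t_i$ are at mutual distances at least $h$, then
\[
h\sum_i|k_\xi*w(t_i)|^2\le C|\xi|^{-2r}\|w\|^2_{H^r(\R)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $M\ge\alpha r+1$ and let $m=\lceil|\xi|^{1/\alpha}\rceil$. For $l=1,\dots,M$ put
\[
B_l(\eta)=\prod_{lm\le n<(l+1)m}\frac{i\eta-\bar\mu_n}{i\eta+\mu_n},\qquad
q_l(\eta)=\frac{B_l(\eta)-B_l(\xi)}{B_l'(\xi)(\eta-\xi)},\qquad p_\xi=\prod_{l=1}^Mq_l .
\]
All $\mu_n$ occurring here satisfy $\re\mu_n\asymp|\mu_n|\asymp|\xi|$. We have $|B_l|=1$ on $\R$ and
\[
|B_l'(\xi)|=\sum_{lm\le n<(l+1)m}\frac{2\re\mu_n}{|i\xi+\mu_n|^2}\asymp\frac m{|\xi|}\asymp h .
\]
For large $|\xi|$ and $|\im\eta|\le2/h$, each of the $m$ factors of $B_l$ has modulus at most $1+C/(h|\xi|)\le1+C/m$. So $|B_l|\le C$ in this strip. Using the maximum principle in the disc $|\eta-\xi|\le1/h$, we obtain
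\begin{equation}\label{decay}
p_\xi(\xi)=1,\qquad|p_\xi(\eta)|\le C(1+h|\eta-\xi|)^{-M}\quad\text{for }|\im\eta|\le1/h .
\end{equation}
The rational function $p_\xi$ vanishes at infinity and has only simple poles, which lie among the points $i\mu_n$. It is therefore a combination of the functions $(i\eta+\mu_n)^{-1}$. Moving the Fourier inversion integral to the line $\im\eta=1/h$ completes the proof of (a).

Since $(h|\xi|)^{1-M}\le|\xi|^{-r}$, estimate (\ref{decay}) gives (b). Treating $|\eta|<|\xi|/2$ and $|\eta|\ge|\xi|/2$ separately, it also gives
\[
(1+h|\eta-\xi|)\,|p_\xi(\eta)|\le C|\xi|^{-r}(1+|\eta|)^r,\qquad\eta\in\R .
\]
Apply the inequality $h|U(t_i)|^2\le2\int_{t_i}^{t_i+h}(|U|^2+h^2|U'|^2)$ to $U=e^{-i\xi t}(k_\xi*w)$. Summation over $i$ and Plancherel's theorem give (c).
\end{proof}

\begin{lemma}\label{NT}
$\mathrm N(E)$ implies $\mathrm T(E)$.
\end{lemma}

\begin{proof}
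The triples $(x_1^0,x_2^0,u)$ with $x_1|_E=0$ form a closed subspace which projects onto $X_1\times X_2$. By the open mapping theorem, one can take $\|u\|\le C(\|x_1^0\|+\|x_2^0\|)$.

Let $f=0$ for $t>0$. Choose such a control for the initial states
\[
x_2^0=\int_{-\infty}^0S_2(-\sigma)f(\sigma)\,d\sigma,\qquad x_1^0=\int_{-\infty}^0S_1(-\sigma)b_1\,Yf(\sigma)\,d\sigma .
\]
Extend $K*u$ from $[0,T]$ to a function $w$ which vanishes for $t<0$ and satisfies $\|w\|_{H^r(\R)}\le C\|f\|$. Then
\[
x_1(t)=\int_{-\infty}^tS_1(t-\sigma)b_1\,(Yf+w)(\sigma)\,d\sigma,\qquad0\le t\le T .
\]
No coordinate of $b_1$ vanishes, so Lemma \ref{kern}(a) gives $k_\xi*(Yf+w)=0$ on $E$. Let $h=h(\xi)$, and let $t_i\in E$ be the greedy points used in (\ref{cover}). By Lemma \ref{kern}(c),
\[
h\sum_i|k_\xi*Yf(t_i)|^2\le C|\xi|^{-2r}\|f\|^2 .
\]
Apply this inequality to the functions $f(\cdot+\sigma)$, $0\le\sigma\le2h$, which also vanish for $t>0$. Integration in $\sigma$ gives (\ref{T}).
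\end{proof}

The next lemma adds up the estimates at different frequencies. The idea of using a small delay, together with Plancherel's theorem, in place of a spectral theorem comes from the functional calculus of semigroups \cite{Zw,HR}.

\begin{lemma}\label{TW}
$\mathrm T(E)$ implies $\mathrm W(E+\varepsilon)$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Fix $x\in X_2$. Put $\rho=\varepsilon/4$ and
$f(\sigma)=\frac2\varepsilon\mathbf 1_{[-\varepsilon,-\varepsilon/2]}(\sigma)S_2(\sigma+\varepsilon)x$. Then $f=0$ for $t>-2\rho$, and
\begin{equation}\label{shift}
v_x(t)=Yf(t-\varepsilon),\qquad t\ge\varepsilon/2 .
\end{equation}

\textbf{1. Frequency windows.} By Cauchy's estimates, $|p_\xi^{(k)}|\le C_kh(\xi)^k$ on $\R$. Hence there is $\delta_0>0$ such that $|p_\xi(\eta)|\ge1/2$ for real $\eta$ with $|\eta-\xi|\le\delta_0/h(\xi)$. Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For a small $\delta>0$ put
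\[
\phi(\eta)=\delta^{-1}|\eta|^{1/\alpha}\operatorname{sgn}\eta,\quad \xi_j=\phi^{-1}(j),\quad h_j=h(\xi_j),\quad\chi_j=\chi(\phi-j).
\]
Thus $h_j=|\delta j|^{1-\alpha}$. All sums below are over $|j|\ge j_0$, where $j_0\ge2$ is so large that $p_j:=p_{\xi_j}$ is defined, $|\xi_j|\ge1$ and $h_j\le\rho/2$. On the support of $\chi_j$ we have $h_j|\eta-\xi_j|\le\alpha2^{\alpha-1}\delta$. We choose $\delta$ so that this is at most $\delta_0$.

For all real $\eta$ we have $h_j|\eta-\xi_j|\ge\frac\delta2|\phi(\eta)-j|$. So $\sum_j(1+h_j^2(\eta-\xi_j)^2)^{-1}$ is bounded. The Cauchy--Schwarz inequality and Plancherel's theorem give, for every finite family $U_j\in H^1(\R)$,
\begin{equation}\label{orth}
\Bigl\|\sum_jU_j\Bigr\|^2\le C\sum_j\bigl(\|U_j\|^2+\|h_j(\D-\xi_j)U_j\|^2\bigr).
\end{equation}
Unmarked norms in this proof are $L_2$ norms on $\R$.

Call $(m_j)$ a \emph{window family} if $\operatorname{supp}m_j\subset\operatorname{supp}\chi_j$ and $|m_j^{(k)}|\le C_kh_j^k$ for all $k\ge0$. The family $(\chi_j)$ is of this kind. Multiplication by $h_j(\eta-\xi_j)$, by $\eta/\xi_j$ or by $1/p_j$ takes window families to window families.

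\textbf{2. A weighted estimate.} We claim that every window family satisfies
\begin{equation}\label{weight}
\sum_j\bigl\|(h_j+d)^{-\kappa}\,m_j(\D)Yf\bigr\|^2<\infty .
\end{equation}
Put $f_j=(m_j/p_j)(\D)f$. Then $m_j(\D)Yf=p_j(\D)Yf_j$, and $\sum\|f_j\|^2<\infty$ by Plancherel's theorem in $L_2(\R;X_2)$. Write $f_j=f_j^-+f_j^+$ with $f_j^-=\mathbf 1_{(-\infty,-\rho]}f_j$.

For every $L$, the convolution kernel of $(m_j/p_j)(\D)$ is bounded by $C_Lh_j^{-1}(1+|t|/h_j)^{-L-1}$. Since $f=0$ for $t>-2\rho$, we get $\|f_j^+\|\le C_Lh_j^L\|f\|$. The terms $f_j^+$ thus contribute at most $C\sum h_j^{2L-2\kappa}$ to (\ref{weight}), which is finite for large $L$.

Let $V_j=p_j(\D)Yf_j^-$, so that $\|V_j\|\le C\|f_j\|$. If $k\in\mathbb Z$ and $kh_j\ge-\rho$, then $f_j^-(\cdot+kh_j)$ vanishes for $t>0$. Hence (\ref{T}) gives
\[
\|V_j\|_{L_2(E_{h_j}+kh_j)}\le Ch_j^\kappa\|f_j\| .
\]
A point $t$ with $d(t)\le\rho/2$ lies in $E_{h_j}+kh_j$ for some $k$ with $|k|h_j\le d(t)+h_j\le\rho$. For this $k$ we have $h_j+d(t)\ge(1+|k|)h_j/2$. Therefore
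\[
\|(h_j+d)^{-\kappa}V_j\|^2\le C\sum_{k\in\mathbb Z}(1+|k|)^{-2\kappa}\|f_j\|^2+(\rho/2)^{-2\kappa}\|V_j\|^2\le C\|f_j\|^2 .
\]
This proves (\ref{weight}).

\textbf{3. Summation.} Let $(m_j)$ be a window family, and let $a_j$ be Lipschitz functions with
\begin{equation}\label{amp}
|a_j|+h_j|a_j'|\le C(h_j+d)^{-\kappa}.
\end{equation}
Put $U_j=a_j\,m_j(\D)Yf$ and $\tilde m_j=h_j(\eta-\xi_j)m_j$. Then
\[
h_j(\D-\xi_j)U_j=-ih_ja_j'\,m_j(\D)Yf+a_j\,\tilde m_j(\D)Yf .
\]
By (\ref{orth}) and (\ref{weight}), the series $\sum U_j$ converges in $L_2(\R)$.

Choose smooth functions $\zeta_j$ which equal $1$ where $d\le h_j$, vanish where $d\ge3h_j$, and satisfy $|\zeta_j^{(k)}|\le C_kh_j^{-k}$. Put
\[
g=\sum_jd^{-\kappa}(1-\zeta_j)\,\chi_j(\D)Yf,\qquad w_1=\sum_j\zeta_j\,\chi_j(\D)Yf .
\]
The functions $d^{-\kappa}(1-\zeta_j)$, taken as zero on $E$, satisfy (\ref{amp}). So $g\in L_2(\R)$.

For $k\le r$, the $k$-th derivative of $\zeta_j\chi_j(\D)Yf$ is a fixed linear combination of the terms $a_jm_j(\D)Yf$ with
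\[
a_j=\xi_j^l\zeta_j^{(k-l)},\qquad m_j=(\eta/\xi_j)^l\chi_j,\qquad0\le l\le k .
\]
These $a_j$ satisfy (\ref{amp}), because $h_j^{-1}\le|\xi_j|$ and $|\xi_j|^r=h_j^{-\kappa}$. So $w_1\in H^r(\R)$. The remainder $w_0=Yf-\sum\chi_j(\D)Yf$ has a compactly supported Fourier transform. Consequently
\[
Yf=w+d^\kappa g,\qquad w=w_0+w_1\in H^r(\R).
\]

Let $\zeta$ be smooth, equal to $0$ near $t=0$ and to $1$ for $t\ge\varepsilon/2$. By (\ref{range}) there is $u\in L_2(0,T+\varepsilon)$ with $(K*u)(t)=-\zeta(t)w(t-\varepsilon)$. By (\ref{shift}), the output $v_x+K*u$ equals $(d^\kappa g)(t-\varepsilon)$ for $t\ge\varepsilon/2$. On $[0,\varepsilon/2]$ the distance to $E+\varepsilon$ is bounded below. This proves $\mathrm W(E+\varepsilon)$.
\end{proof}

\subsection{Controllability criterion}

We now return to the original system. Properties $\mathrm N$ and $\mathrm W$ are unaffected by normalization. The operator $Y$ and property $\mathrm T$ continue to refer to the normalized system. Thus, if $f=0$ for $t>0$, then
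\begin{equation}\label{free}
Yf(t)=e^{-\omega t}v_x(t)\quad(t\ge0)\qquad\text{for some $x$ with }\|x\|\le C\|f\| .
\end{equation}

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and let $E\subset(t_0,\infty)$ be nonempty and compact.
\begin{enumerate}
\item[(a)] $\mathrm W(E)$ implies $\mathrm N(E)$ and $\mathrm Q(E)$.
\item[(b)] If one of the properties $\mathrm N$, $\mathrm W$, $\mathrm Q$ holds for $E$, then all three hold for $E+\varepsilon$, for every $\varepsilon>0$.
\item[(c)] If $S_2$ extends to a group, then $\mathrm N(E)$, $\mathrm W(E)$ and $\mathrm Q(E)$ are equivalent, and they are invariant under translations of $E$ within $(t_0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma \ref{WN} gives $\mathrm N(E)$. By $\mathrm W(E)$ and the open mapping theorem, $v_x=d^\kappa g-K*u$ with $\|g\|+\|u\|\le C\|x\|$. Write $\Delta_\tau U=U(\cdot+\tau)-U$. For small $\tau$, the set $E_{\tau^\theta}+[0,r\tau]$ lies in $(0,T)$, and $d^\kappa\le C\tau^r$ on it. Hence
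\[
\|\Delta_\tau^rv_x\|_{L_2(E_{\tau^\theta})}\le C\tau^r\|g\|+\tau^r\|(K*u)^{(r)}\|\le C\tau^r\|x\| .
\]
This is (\ref{Q}).

(b) In view of (a) and Lemmas \ref{NT} and \ref{TW}, it remains to show that $\mathrm Q(E)$ implies $\mathrm T(E)$. Put
\[
\tau=\pi/|\xi|,\qquad p_\xi(\eta)=\bigl(e^{(\omega+i\eta)\tau}-1\bigr)^r .
\]
This is a test family, because $\tau/h(\xi)\le\pi$ and $|p_\xi(\xi)|=(1+e^{\omega\tau})^r$. By (\ref{free}), $p_\xi(\D)Yf=e^{-\omega t}\Delta_\tau^rv_x$ for $t\ge0$. Since $h(\xi)\le\tau^\theta$, inequality (\ref{Q}) gives (\ref{T}).

(c) Let $\mathrm W(E)$ hold, and let $E'=E+\sigma\subset(t_0,\infty)$ with $\sigma\in\R$. We have $v_x(t)=v_{S_2(\sigma)x}(t-\sigma)$. So in a neighbourhood of $E'$ we can write $v_x=w+\operatorname{dist}(\cdot,E')^\kappa g$ with $w\in H^r$ and $g\in L_2$. Cutting off $w$ away from $E'$ and using (\ref{range}), we obtain $\mathrm W(E')$. Thus $\mathrm W$ is translation invariant, and the assertion follows from (a) and (b).
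\end{proof}

\subsection{Sensors of fractional smoothness}

\begin{theorem}\label{smooth}
Let Assumptions 1--3 hold, let $E\subset(t_0,\infty)$ be nonempty and compact, and let $0<s\le r$. If
\begin{itemize}
\item $\|(S_2^*(\tau)-I)^rc\|=O(\tau^s)$ as $\tau\to0$,
\item $E$ has finite upper Minkowski content in dimension $1-2(r-s)/\theta$,
\end{itemize}
then system (\ref{plant})--(\ref{act}) is null-controllable on $E$.
\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ with $E'=E-\varepsilon\subset(t_0,\infty)$. By (\ref{cover}), the set $E'+[0,\tau^\theta]$ has measure $O(\tau^{2(r-s)})$. On this set the integrand in (\ref{Q}) is at most $C\tau^{2s}\|x\|^2$. So $\mathrm Q(E')$ holds, and Theorem \ref{main}(b) gives $\mathrm N(E)$.
\end{proof}

\begin{remark}
The hypothesis $c\in D(A_2^{*r})$ of \cite{Sh} corresponds to $s=r$. For our class of plants and a single instant, $s=r-\theta/2$ is already enough. The controls are square integrable also in the singular case, where \cite{Sh} uses distributions.
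\end{remark}

\subsection{Conservative actuators}

Suppose that $A_2=iH$ with $H$ self-adjoint. Let $\Pi_\xi$ be the spectral projection of $H$ for the interval $[\xi-|\xi|^\theta,\xi+|\xi|^\theta]$.

\begin{theorem}\label{cons}
Let Assumptions 1--3 hold with $A_2=iH$, and let $E\subset(t_0,\infty)$ be nonempty and compact. Then $\mathrm N(E)$ holds if and only if
\begin{equation}\label{S}
\|v_x\|_{L_2(E_{h(\xi)})}\le C|\xi|^{-r}\|x\|\qquad\text{for all }|\xi|\ge1,\ x\in\Pi_\xi X_2 .
\end{equation}
The condition
\begin{equation}\label{S1}
\cN(E,|\xi|^{-\theta})\,\|\Pi_\xi c\|^2=O(|\xi|^{\theta-2r}),\qquad|\xi|\to\infty,
\end{equation}
is sufficient for $\mathrm N(E)$. It is also necessary if $E$ is finite, or if the ranks of the $\Pi_\xi$ are bounded.
\end{theorem}

\begin{proof}
Write $h=h(\xi)$. Let $\mathrm N(E)$ hold, so that $\mathrm Q(E)$ holds by Theorem \ref{main}(c). For large $|\xi|$ and $\tau=\pi/|\xi|$, the operator $(S_2(\tau)-I)^r$ has an inverse of norm at most $1$ on $\Pi_\xi X_2$. Thus (\ref{Q}) gives (\ref{S}). For bounded $\xi$, inequality (\ref{S}) is trivial.

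Conversely, assume (\ref{S}). Take a nonnegative $\phi\in C_c^\infty(0,1)$ with integral $1$, and put $\Phi(z)=\int\phi(\sigma)e^{iz\sigma}d\sigma$. Then $p_\xi(\eta)=\Phi(h(\eta-\xi-i\omega))$ is a test family. By (\ref{free}),
\[
p_\xi(\D)Yf=e^{-\omega t}v_{\tilde x}\quad(t\ge0),\qquad\tilde x=\Phi(h(H-\xi))x .
\]
The function $\Phi$ decays rapidly on $\R$. So the part of $\tilde x$ with spectrum in $\{|\lambda-\xi|>|\xi|/2\}$ has norm at most $C|\xi|^{-r}\|x\|$.

Split the rest of $\tilde x$ according to the intervals $k\le2h(\lambda-\xi)<k+1$, $k\in\mathbb Z$. The $k$-th piece has norm at most $C(1+|k|)^{-2}\|x\|$. It lies in $\Pi_{\xi'}X_2$ for some $\xi'$ with $|\xi|/2\le|\xi'|\le3|\xi|/2$. The set $E_h$ is covered by two translates of $E_{h(\xi')}$. Inequality (\ref{S}) holds on every translate, because $S_2(t)$ acts unitarily on $\Pi_{\xi'}X_2$. Summation over $k$ gives (\ref{T}). Now Lemma \ref{TW} and Theorem \ref{main}(c) give $\mathrm N(E)$.

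For $x\in\Pi_\xi X_2$ we have $|v_x|\le\|\Pi_\xi c\|\,\|x\|$. So (\ref{S1}) and (\ref{cover}) imply (\ref{S}).

For the necessity of (\ref{S1}) with finite $E$, take $t_1\in E$ and $x=S_2(-t_1)\Pi_\xi c$. The spectral theorem gives
\[
\re\bigl(e^{-i\xi t}v_x(t_1+t)\bigr)\ge\|\Pi_\xi c\|^2\cos1,\qquad0\le t\le h .
\]
Then (\ref{S}) yields $h\|\Pi_\xi c\|^2\le C|\xi|^{-2r}$, which is (\ref{S1}).

Finally, if $\Pi_\xi\ne0$ has rank at most $M$, some unit eigenvector $x$ in its range satisfies $|(x,c)|^2\ge\|\Pi_\xi c\|^2/M$. For this vector $|v_x|$ is constant, so (\ref{S}) and (\ref{cover}) give (\ref{S1}).
\end{proof}

\section{Examples. The heat equation driven by a string or a beam}

As in \cite{Sh}, let the plant be
\begin{equation}\label{heat}
y_t=y_{xx}+x\,v(t),\quad0<x<\pi,\qquad y(0,t)=y(\pi,t)=0,
\end{equation}
in $X_1=L_2(0,\pi)$. Here $\mu_n=n^2$ and $\theta=1/2$. The sine coefficients of $b_1(x)=x$ have order $1/n$. The biorthogonal estimates of \cite{FR} therefore give null-controllability in every positive time, so $t_0=0$.

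\subsection{The string}

Let the actuator and its output be
\begin{equation}\label{wave}
z_{tt}=z_{xx}+b_2(x)u(t),\quad z(0,t)=z(\pi,t)=0,\qquad v=\int_0^\pi(z_x\bar c_1'+z_t\bar c_2)\,dx,
\end{equation}
with $c=(c_1,c_2)\in X_2=H_0^1\times L_2$. We assume that
\begin{equation}\label{reg}
b_2\in H_0^1(0,\pi),\qquad\int_0^\pi b_2\bar c_2\,dx\neq0 .
\end{equation}
Then Assumption 3 holds with $r=1$. Let $c_{1k},c_{2k}$ be the sine coefficients of $c_1,c_2$. The \emph{Weierstrass sensor} of smoothness $s\in(0,1)$ is
\begin{equation}\label{weier}
c_1=0,\qquad c_2(x)=\sum_{j\ge0}4^{-js}\sin(4^jx).
\end{equation}
It satisfies (\ref{reg}), for instance, with $b_2=\sin x$.

\begin{theorem}\label{string}
Consider system (\ref{heat})--(\ref{wave}) under condition (\ref{reg}).
\begin{enumerate}
\item[(a)] It is null-controllable at a given instant $t_1>0$ if and only if
\[
\sum_{n^2\le k<(n+1)^2}\bigl(k^2|c_{1k}|^2+|c_{2k}|^2\bigr)=O(n^{-3}).
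\]
\item[(b)] With the sensor (\ref{weier}), it is null-controllable on a nonempty compact set $E\subset(0,\infty)$ if and only if $\cN(E,h)=O(h^{3-4s})$ as $h\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The eigenvalues of $H$ are $\pm k$, $k\ge1$. The projection of $c$ onto the two corresponding eigenvectors has squared norm comparable to $k^2|c_{1k}|^2+|c_{2k}|^2$. For $\xi\ge1$, each interval $[\xi-\sqrt\xi,\xi+\sqrt\xi]$ is covered by boundedly many intervals $[n^2,(n+1)^2)$, and conversely. So (a) is condition (\ref{S1}).

For the sensor (\ref{weier}) we have $\|\Pi_\xi c\|^2\le C|\xi|^{-2s}$. Hence the condition in (b) implies (\ref{S1}). Conversely, let $e_j$ be a unit eigenvector of $H$ with eigenvalue $4^j$. Then $|v_{e_j}|\asymp4^{-js}$, and (\ref{S}) with (\ref{cover}) gives $\cN(E,2^{-j})\le C2^{j(4s-3)}$. Monotonicity in $h$ completes the proof.
\end{proof}

For $s<3/4$ no set $E$ is possible, and for $s=3/4$ exactly the finite sets are possible. A copy of the middle-third Cantor set is possible if and only if $s\ge(3+\log_32)/4$. The sensor (\ref{weier}) satisfies
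\[
\|(S_2^*(\tau)-I)c\|^2\le C\sum_j4^{-2js}\min(1,4^{2j}\tau^2)\le C\tau^{2s},
\]
so the dimension in Theorem \ref{smooth} cannot be increased for this system.

\begin{remark}\label{dual}
The dual criterion \cite[Theorem 5]{Sh} and its application \cite[Theorem 7]{Sh} assert null-controllability of (\ref{heat})--(\ref{wave}) at every $t_1>0$ under (\ref{reg}), with no further condition on $c$. The argument there omits the free output $v_{x_2^0}$. The sensor (\ref{weier}) with $s<3/4$ is a counterexample, and Theorem \ref{string}(a) supplies the missing condition.
\end{remark}

The dimension $4s-3$ cannot be exceeded even if the set of times is chosen after the initial state is known.

\begin{theorem}\label{onestate}
Let (\ref{reg}) and (\ref{weier}) hold. There is a (complex) initial state of the string with the following property. For every initial temperature, every $u\in L_{2,\rm loc}[0,\infty)$ and all $0<a<b$, the set $Z=\{t\in[a,b]:y(\cdot,t)=0\}$ satisfies
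\[
\cN(Z,h)=O(h^{3-4s}\log^2h),\qquad h\to0 .
\]
In particular, if $s<3/4$, then $y(\cdot,t)\neq0$ for all $t>0$, whatever the control.
\end{theorem}

\begin{proof}
Take $x_2^0=\sum_{j\ge1}j^{-1}e_j$. Its free output is
\[
V(t)=\sum_{j\ge1}\gamma_je^{i4^jt},\qquad|\gamma_j|\asymp j^{-1}4^{-js},
\]
which we regard as a bounded function on $\R$. Extend $K*u$ from $[0,b]$ to a function $w\in H^1(\R)$ which vanishes for $t<0$. Let $v^\circ\in L_2(0,a/2)$ steer the initial temperature to zero, and extend it by zero.

Lemma \ref{kern} involves only the exponents, so it applies to $\mu_n=n^2$. Take $\xi=4^j$ and $h=2^{-j}$. For $t\in Z$ we have
\[
\int_0^tk_\xi(t-\sigma)(V+w-v^\circ)(\sigma)\,d\sigma=0 .
\]
By the bound in Lemma \ref{kern}(a), it follows that $k_\xi*V+k_\xi*w=O(h^{-1}e^{-a/(2h)})$ uniformly on $Z$. By Lemma \ref{kern}(b), $|k_\xi*V|\ge|\gamma_j|-C4^{-j}$ everywhere. Since $s<1$, we obtain $|k_\xi*w|\ge|\gamma_j|/2$ on $Z$ for large $j$. Lemma \ref{kern}(c) now gives
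\[
2^{-j}\,\cN(Z,2^{-j})\,|\gamma_j|^2\le C4^{-2j},
\]
that is, $\cN(Z,2^{-j})\le Cj^22^{j(4s-3)}$. For $s<3/4$ the right-hand side tends to zero, so $Z$ is empty.
\end{proof}

\subsection{The beam}

Fractional dimensions do not require a lacunary sensor. For $0<\beta<1$ consider the hinged beam
\begin{equation}\label{beam}
z_{tt}+z_{xxxx}=u(t)\sin x,\quad z=z_{xx}=0\ \text{ at }x=0,\pi,\qquad v=\int_0^\pi z_t\sin^\beta x\,dx,
\end{equation}
in the energy space $(H^2\cap H_0^1)\times L_2$.

\begin{theorem}
System (\ref{heat}), (\ref{beam}) is null-controllable on a nonempty compact set $E\subset(0,\infty)$ if and only if $\cN(E,h)=O(h^{1-2\beta})$ as $h\to0$.
\end{theorem}

\begin{proof}
Here $K$ is a positive multiple of $\cos t$, so $r=1$. The eigenvalues of $H$ are $\pm k^2$, so the ranks of the $\Pi_\xi$ are bounded. The integral $\int_0^\pi\sin^\beta x\,\sin kx\,dx$ vanishes for even $k$. For odd $k$, the standard endpoint asymptotics show that it is equivalent to $2\Gamma(1+\beta)\cos(\pi\beta/2)\,k^{-1-\beta}$. Thus (\ref{S1}) is equivalent to $\cN(E,1/k)\,k^{-2-2\beta}=O(k^{-3})$, and Theorem \ref{cons} applies.
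\end{proof}

\section{Conclusion}

Under Assumptions 1--3, the compact sets in $(t_0,\infty)$ on which the plant can be made zero are described by the single inequality (\ref{Q}). The description is exact if the actuator generates a group, and exact up to an arbitrarily small delay otherwise. The plant enters only through $t_0$ and the growth exponent $\alpha$ of its eigenvalues. The reason is that, at a moment when it vanishes, the plant is sensitive to an oscillation of frequency $\xi$ essentially only during the preceding time $|\xi|^{-\theta}$.

Between one instant and a whole interval there is a continuous scale of controllability properties. In the heat--wave example the position on this scale is fixed by the smoothness of the Weierstrass sensor. Actuators of infinite relative degree, and plants whose eigenvalues do not grow like a power, are not covered here.

\end{document}
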